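# SMMF Revisited: A Short Proof of the Regret Bound for Factorized Momentums

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret bound of SMMF, the memory-efficient optimizer of Park and Lee. By splitting the linearized loss at the next iterate, we make the first-momentum terms cancel, so they never have to be unrolled or summed. The proof uses one property of the factorization, i.e., that it preserves the $\ell_1$ norm. It gives all three terms of the bound with the original constants, for any schedule $\beta_{1,t}\le\beta_1$. The original statement leaves a constant $\zeta_1$ undefined, and it is false if $\zeta_1$ is arbitrary. We prove it 1) for every $\zeta_1$ satisfying the inequality on which the original proof relies, and 2) for an explicit $\zeta_1$ that needs no such inequality.

## 1 Introduction

Adaptive optimizers such as Adam (Kingma and Ba 2014) keep two momentum tensors, each as large as the model. SMMF (Square-Matricized Momentum Factorization; Park and Lee 2025) replaces them with rank-one factors and a matrix of signs. Its main theoretical result, Theorem 4.1 of that paper, bounds the regret on convex losses in a form similar to that of AdamNC (Reddi, Kale, and Kumar 2018).

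The original proof, the only one we know of, uses eight lemmas. Most of its work goes into the accumulated squared first momentum. It 1) expands both momentums over all past gradients and compression errors, 2) applies a weighted Cauchy–Schwarz inequality, and 3) exchanges the resulting double sums. A second estimate of this kind is needed for the decompressed momentum and is asserted by analogy.

In this paper, we show that neither estimate is needed. Each update contributes a *negative* multiple of its squared momentum, which pays for the cost of that momentum at the following step. Compression does not disturb this cancellation, because the cost can be bounded in the $\ell_1$ norm. What remains is a sum over the gradients, which telescopes.

The complete proof is Appendix A and invokes no earlier regret result. Appendices B and C are not part of it. They settle two other possible meanings of $\zeta_1$.

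## 2 Related Work

**AdamNC** (Reddi, Kale, and Kumar 2018) supplies conditions (a) and (b) below and the template of the original proof. Phuong and Phong (2019) observed that the varying weights $1/(1-\beta_{1,t})$ obstruct the telescoping in this template. The revised AdamNC theorem handles them with a larger middle term, and the corresponding step of Park and Lee is justified for non-increasing $\beta_{1,t}$.

**The analysis of Alacaoglu et al. (2020)** is the closest to ours. It decomposes the linearized loss before telescoping, so that the main momentum term has coefficient one. We use this idea. Their argument treats uncompressed momentum with constant or non-increasing $\beta_{1,t}$, and it still estimates the accumulated squared momentum.

**Mirror descent and AdaGrad** provide our other tools. Splitting a loss at the next iterate is standard for mirror descent (Beck and Teboulle 2003). The summation by parts is that of Zinkevich (2003). The telescoping of square roots comes from Auer, Cesa-Bianchi, and Gentile (2002) and Duchi, Hazan, and Singer (2011).

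**Adafactor** (Shazeer and Stern 2018) provides the row and column factorization used by SMMF. Park and Lee show that its errors sum to zero and apply this to the second momentum. We also apply it to the absolute values of the first momentum, which lets the mirror descent splitting work under compression.

## 3 SMMF (Square-Matricized Momentum Factorization)

Squares, roots, quotients, and inequalities of vectors are taken entrywise. The number of parameters is $d$.

### 3.1 Decompression and Compression

SMMF reshapes each momentum tensor into a matrix $X$. Let $r_k$, $c_l$, and $s$ be the row sums, column sums, and total sum of $|X|$. Compressing and then decompressing $X$ gives

$$\mathcal C(X)_{kl}=\operatorname{sgn}(X_{kl})\,\frac{r_kc_l}{s},$$

where $\operatorname{sgn}(0)=1$ and $\mathcal C(0)=0$. This map preserves non-negativity. Since $\sum_{k,l}r_kc_l/s=s$, it also preserves the entrywise $\ell_1$ norm:

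$$\|\mathcal C(X)\|_1=\|X\|_1. \tag{1}$$

The same holds when $\mathcal C$ is applied layer by layer, and the shapes of the matrices play no role.

### 3.2 Weight Update

Let $g_t$ be a (sub)gradient of the convex loss $f_t$ at $w_t$. With all momentums initially zero, SMMF computes

$$
\begin{aligned}
m_t&=\beta_{1,t}\hat m_{t-1}+(1-\beta_{1,t})g_t, & \hat m_t&=\mathcal C(m_t),\\
v_t&=\beta_{2,t}\hat v_{t-1}+(1-\beta_{2,t})g_t^2, & \hat v_t&=\mathcal C(v_t),\\
w_{t+1}&=w_t-\eta_t\,m_t/\sqrt{v_t}.
\end{aligned}\tag{2}
$$

We follow the indexing of the original proof. As in that proof, the regularizer $\epsilon$ is omitted and $v_t>0$, so that the update is defined.

## 4 Regret Bound Analysis

The regret against an optimal point $w^*$ is $R(T)=\sum_{t=1}^T\bigl(f_t(w_t)-f_t(w^*)\bigr)$.

Write $e_{m,t}=\hat m_t-m_t$ and $e_{v,t}=\hat v_t-v_t$ for the compression errors. Park and Lee absorb them into effective gradients $\tilde g_{m,j}$ and $\tilde g_{v,j}$. These depend on the current step $t$, which we display as a superscript. For $j<t$,

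$$\tilde g^{(t)}_{m,j}=g_j+\frac{e_{m,j}}{1-\beta_{1,j}},\qquad \tilde g^{(t)}_{v,j}=g_j^2+\frac{e_{v,j}}{1-\beta_{2,j}},$$

while $\tilde g^{(t)}_{m,t}=g_t$ and $\tilde g^{(t)}_{v,t}=g_t^2$.

**Theorem 4.1.** *Let $\eta_t=\eta/\sqrt t$, $0\le\beta_{1,t}\le\beta_1<1$, and $0\le\beta_{2,t}<1$. Suppose that every iterate satisfies $\|w_t-w^*\|_2\le D$ and $\|w_t-w^*\|_\infty\le D_\infty$. Suppose also that, for some $\zeta_2>0$,*

$$
\text{(a)}\ \ \frac{\sqrt{v_t}}{\eta_t}\ge\frac{\sqrt{v_{t-1}}}{\eta_{t-1}}\quad(2\le t\le T),\qquad
\text{(b)}\ \ \frac{\sqrt{v_t}}{\eta_t}\ge\frac1{\zeta_2}\sqrt{\sum_{j=1}^t\tilde g^{(t)}_{v,j}}\quad(1\le t\le T).
$$

*Then there is $\zeta_1>0$ such that*

$$
\begin{aligned}
R(T)\le{}&\sum_{i=1}^d\frac{D^2\sqrt{v_{T,i}}}{2\eta_T(1-\beta_1)}
+\sum_{t=1}^T\sum_{i=1}^d\frac{\beta_{1,t}D_\infty^2\sqrt{v_{t,i}}}{2\eta_t(1-\beta_{1,t})}\\
&+\frac{\zeta_1\zeta_2(1+\beta_1)\sqrt d}{(1-\beta_1)^3}\sqrt{\sum_{i=1}^d\|g_{1:T,i}\|_2^2}.
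\end{aligned}\tag{3}
$$

*Specifically, (3) holds for every $\zeta_1>0$ satisfying*

$$\text{(c)}\ \ g_t^2\le\zeta_1\,\tilde g^{(T)}_{v,t}\quad(1\le t\le T),$$

*and, whether or not (c) holds, for $\zeta_1=\bar\zeta_1:=\frac1{2\zeta_2}\bigl(\sum_{t=1}^T\eta_t^2/(1-\beta_{2,t})\bigr)^{1/2}$.*

Appendix A gives the proof. The rest of this section compares the statement with the printed one.

**Misprints and Conventions.** Where the original statement and its proof differ, we follow the proof.

1. The printed (b) has a misplaced parenthesis. Its intended radicand is $\sum_{j\le t}(1-\beta_{2,j})\bigl(\prod_{k=j+1}^t\beta_{2,k}\bigr)\tilde g^{(t)}_{v,j}$, which equals $v_t$ by iterating (2).
2. The printed bound omits the square on $\|g_{1:T,i}\|_2$, although the last line of the original proof has it. The square is necessary. Take $d=T=\eta=w_1=D=\zeta_1=\zeta_2=1$, $\beta_{1,1}=\beta_{2,1}=0$, and $f_1(w)=9|w|$. The regret is $9$, while the printed bound is $7.5$.
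3. The constant $D_\infty$ bounds the distances to $w^*$, as the original proof explicitly assumes.

**The Constant $\zeta_1$.** The original theorem says only that $\zeta_1>0$. The constant enters in the proof of Lemma E.5 of that paper. There, $\tilde g_{m,j}^2$ is replaced by $\zeta_1\tilde g_{v,j}$ in the estimate for each step $t$, and the results for all $t$ are collected as multiples of one sequence $\tilde g_{v,j}$. With the current steps displayed, this uses

$$\bigl(\tilde g^{(t)}_{m,j}\bigr)^2\le\zeta_1\,\tilde g^{(T)}_{v,j}\qquad(1\le j\le t\le T). \tag{4}$$

Condition (c) is the case $j=t$ of (4). Theorem 4.1 therefore covers every $\zeta_1$ satisfying (4), and it drops all requirements on the first-momentum errors.

The suppressed superscripts could be interpreted in two other ways. The first is to remove the dependence on the current step, by charging each error to the step that follows it:

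$$\check g_{m,t}=g_t+\frac{\beta_{1,t}\,e_{m,t-1}}{1-\beta_{1,t}},\qquad \check g_{v,t}=g_t^2+\frac{\beta_{2,t}\,e_{v,t-1}}{1-\beta_{2,t}}.$$

The bound remains true under this reading (Appendix B).

**Theorem 4.2.** *The bound (3) also holds if (b) and (c) are replaced by $\zeta_2\sqrt{v_t}/\eta_t\ge\sqrt{\sum_{j\le t}\check g_{v,j}}$ and $\check g_{m,t}^2\le\zeta_1\check g_{v,t}$ for all $t\le T$.*

The second is to compare effective gradients only at a common current step. The bound is false under this reading (Appendix C).

**Theorem 4.3.** *For every $\zeta_1\ge500$, there is a run of SMMF in $[-1,1]^9$, with $\eta=\zeta_2=1$, $\beta_{1,t}=0$, and $\beta_{2,t}=1-1/t$, that satisfies (a), (b), and*

$$\bigl(\tilde g^{(t)}_{m,j}\bigr)^2\le\zeta_1\,\tilde g^{(t)}_{v,j}\qquad(1\le j\le t\le T), \tag{5}$$

*but violates (3), with or without the square on $\|g_{1:T,i}\|_2$.*

## 5 Limitations and Discussions

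**Dependence on the Horizon.** By Theorem 4.3, conditions (a) and (b) alone cannot give (3) with one $\zeta_1$ for all losses and all $T$. Either a condition such as (c), or a constant that grows with $T$ such as $\bar\zeta_1$, is unavoidable. We do not claim that (c) holds in practical training.

**Regret Rate.** By (1) and (2), $\sum_iv_{t,i}\le\max_{j\le t}\|g_j\|_2^2$. Hence (3) is $\mathcal O(\sqrt T)$ when the gradients, the diameters, and $\zeta_1\zeta_2$ are bounded and $\beta_{1,t}=\mathcal O(1/t)$. For constant $\beta_{1,t}>0$, the middle term does not give this rate.

## 6 Conclusion

The regret bound of SMMF follows from a one-step inequality and a telescoping sum of square roots. The first momentum cancels between consecutive steps, and the factorization enters only through (1). The proof therefore applies unchanged to any compression that preserves non-negativity and the $\ell_1$ norm.

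## Appendix A. Proof of Theorem 4.1

*Proof.* Put $x_t=w_t-w^*$ and $h_t=\sqrt{v_t}/\eta_t$, with $h_0=0$. Then $x_t-x_{t+1}=m_t/h_t$, and $h_t\ge h_{t-1}$ by (a). Define

$$A_t=\sum_i\frac{g_{t,i}^2}{h_{t,i}},\qquad E_t=\sum_i\frac{m_{t,i}^2}{h_{t,i}},\qquad \Delta_t=\langle h_t,\,x_t^2-x_{t+1}^2\rangle,$$

with $E_0=0$, and let $q=(1-\beta_1)^2$.

Fix $t$ and write $b=\beta_{1,t}$. Since $g_t=m_t+b(g_t-\hat m_{t-1})$,

$$\langle g_t,x_t\rangle=\langle g_t,m_t/h_t\rangle+\langle m_t,x_{t+1}\rangle+b\langle g_t-\hat m_{t-1},x_{t+1}\rangle .$$

The three terms satisfy

$$
\begin{aligned}
2\langle g_t,m_t/h_t\rangle&\le A_t/q+qE_t,\\
2\langle m_t,x_{t+1}\rangle&=\Delta_t-E_t,\\
2b\langle g_t-\hat m_{t-1},x_{t+1}\rangle&\le2bD_\infty\bigl(\|g_t\|_1+\|m_{t-1}\|_1\bigr)\\
&\le\frac{bD_\infty^2}{1-b}\|h_t\|_1+2b(1-b)(A_t+E_{t-1}).
\end{aligned}
$$

The first line is the AM–GM inequality, the second expands $x_t^2=(x_{t+1}+m_t/h_t)^2$, and the third uses (1). The fourth applies the AM–GM inequality

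$$2D_\infty|z|\le\frac{D_\infty^2h_{t,i}}{2(1-b)}+\frac{2(1-b)z^2}{h_{t,i}}$$

to $z=g_{t,i}$ and $z=m_{t-1,i}$, and then uses $h_t\ge h_{t-1}$.

Since $2b(1-b)\le1-(1-b)^2\le1-q$, adding the three terms gives

$$2\langle g_t,x_t\rangle\le\Delta_t+\frac{\beta_{1,t}D_\infty^2}{1-\beta_{1,t}}\|h_t\|_1+\Bigl(\frac1q+1-q\Bigr)A_t+(1-q)(E_{t-1}-E_t).$$

Now sum over $t$. The left side is at least $2R(T)$ by convexity, and the last term sums to $-(1-q)E_T\le0$. Moreover,

$$\sum_{t=1}^T\Delta_t\le\sum_{t=1}^T\langle h_t-h_{t-1},x_t^2\rangle\le D^2\|h_T\|_1,$$

and

$$\frac1q+1-q\le\frac1{(1-\beta_1)^2}+2\beta_1\le\frac{1+\beta_1}{(1-\beta_1)^3}.$$

Therefore

$$R(T)\le\frac{D^2}2\|h_T\|_1+\sum_{t=1}^T\frac{\beta_{1,t}D_\infty^2}{2(1-\beta_{1,t})}\|h_t\|_1+\frac{1+\beta_1}{2(1-\beta_1)^3}\sum_{t=1}^TA_t. \tag{6}$$

Lemma A.1 turns this into (3), even without the factor $1/(1-\beta_1)$ in the first term. ∎

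**Lemma A.1.** *Let $G^2=\sum_t\|g_t\|_2^2=\sum_i\|g_{1:T,i}\|_2^2$. For either choice of $\zeta_1$ in Theorem 4.1, $\sum_tA_t\le2\zeta_1\zeta_2\sqrt d\,G$.*

*Proof.* We may assume $G>0$. Suppose that (c) holds, and put $u_t=\tilde g^{(T)}_{v,t}\ge0$ and $S_t=\sum_{j\le t}u_j$. By (1), the entries of $e_{v,t}$ sum to zero, so $\sum_iS_{T,i}=G^2$. Summing (c) over all steps and entries thus gives $\zeta_1\ge1$.

Condition (b) reads $\zeta_2h_t\ge\sqrt{S_{t-1}+g_t^2}$. Using (b), then (c), and then the concavity of the square root,

$$
\frac{g_t^2}{2\zeta_2h_t}\le\sqrt{S_{t-1}+g_t^2}-\sqrt{S_{t-1}}\le\sqrt{S_{t-1}+\zeta_1u_t}-\sqrt{S_{t-1}}\le\zeta_1\bigl(\sqrt{S_t}-\sqrt{S_{t-1}}\bigr).
$$

Hence $\sum_tA_t\le2\zeta_1\zeta_2\sum_i\sqrt{S_{T,i}}\le2\zeta_1\zeta_2\sqrt d\,G$.

For $\zeta_1=\bar\zeta_1$, the inequality $v_t\ge(1-\beta_{2,t})g_t^2$ gives $A_t\le\eta_t\sqrt d\,\|g_t\|_2/\sqrt{1-\beta_{2,t}}$. The Cauchy–Schwarz inequality in $t$ then gives the claim. ∎

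## Appendix B. Proof of Theorem 4.2

*Proof.* Keep $x_t,h_t,E_t,\Delta_t$, and $G$ from Appendix A. Put $\Gamma_t=\sum_i\check g_{m,t,i}^2/h_{t,i}$ and $S_t=\sum_{j\le t}\check g_{v,j}$. The hypotheses give $\check g_{m,t}^2/h_t\le2\zeta_1\zeta_2(\sqrt{S_t}-\sqrt{S_{t-1}})$, and (1) gives $\sum_iS_{T,i}=G^2$. Thus $\sum_t\Gamma_t\le2\zeta_1\zeta_2\sqrt d\,G$, and it suffices to prove (6) with $\Gamma_t$ in place of $A_t$.

With $b=\beta_{1,t}$, we have $m_t=b\,m_{t-1}+(1-b)\check g_{m,t}$. Convexity of the square and (a) give

$$E_t\le bE_{t-1}+(1-b)\Gamma_t,\qquad\text{and hence}\qquad\sum_tE_t\le\frac1{1-\beta_1}\sum_t\Gamma_t. \tag{7}$$

Let $\kappa=b/(1-b)$, so that $g_t=m_t+\kappa(m_t-\hat m_{t-1})$. Also, $2\langle m_t,x_t\rangle=\Delta_t+E_t$. Using (1), then AM–GM with (a), and then (7),

$$
\begin{aligned}
2\langle g_t,x_t\rangle&\le\Delta_t+E_t+2\kappa D_\infty\bigl(\|m_t\|_1+\|m_{t-1}\|_1\bigr)\\
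&\le\Delta_t+\kappa D_\infty^2\|h_t\|_1+(1+2\kappa)E_t+2\kappa E_{t-1}\\
&\le\Delta_t+\kappa D_\infty^2\|h_t\|_1+(1+b)\Gamma_t+(3+b)\kappa E_{t-1}.
\end{aligned}
$$

Sum over $t$ as before and apply (7). The coefficient of $\sum_t\Gamma_t$ is at most

$$1+\beta_1+\frac{\beta_1(3+\beta_1)}{(1-\beta_1)^2}=\frac{1+2\beta_1+\beta_1^3}{(1-\beta_1)^2}\le\frac{1+\beta_1}{(1-\beta_1)^3},$$

because $(1+\beta_1)/(1-\beta_1)=1+2\sum_{k\ge1}\beta_1^k$. ∎

## Appendix C. Proof of Theorem 4.3

*Proof.* We view vectors in $\mathbb R^9$ as $3\times3$ matrices. The cube $[-1,1]^9$ has $D=6$ and $D_\infty=2$.

**Construction.** Let $L=2\zeta_1-2$, $\lambda=\ln25$, and $\rho=(1,L,L)$. For $s\in[0,1]$ and $\delta>0$, put

$$r(s)=\bigl(e^{\lambda s},\ \delta e^{L\lambda s},\ \delta e^{L\lambda s}\bigr)^\top,\qquad\sigma=r_1+r_2+r_3,\qquad P=rr^\top/\sigma .$$

Then $P'_{kl}=P_{kl}(\lambda\rho_k+\lambda\rho_l-\sigma'/\sigma)$. As $\delta\to0$, both $\sigma'/\sigma$ and $(\sum_n\sqrt{r'_n})^2/\sigma$ tend to $\lambda$ uniformly in $s$. Hence, uniformly,

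$$Q_{kl}:=\frac{r'_kr'_l}{(\sum_n\sqrt{r'_n})^2\,P'_{kl}}\ \longrightarrow\ \frac{\rho_k\rho_l}{\rho_k+\rho_l-1}\le\frac{L^2}{2L-1}<\zeta_1 .$$

Fix $\delta$ so small that $\sqrt{\sigma(1)}\le5.1$, and that $P'>0$ and $Q<\zeta_1$ on $[0,1]$.

For large $T$, let $s_t=(t-1)/(T-1)$ and define

$$B_1=P(0),\qquad B_t=\operatorname{diag}\bigl(r(s_t)-r(s_{t-1})\bigr)\quad(t\ge2),\qquad f_t(w)=\sum_{k,l}\sqrt{B_{t,kl}}\,|w_{kl}|.$$

Take $w^*=0$, any $w_1$ in the cube, and $g_t=\operatorname{sgn}(w_t)\sqrt{B_t}$. The step lengths do not depend on $w_1$, so a generic $w_1$ makes each $f_t$ differentiable at $w_t$.

**Hypotheses.** We have $m_t=g_t$ and $h_t^2=tv_t=(t-1)\hat v_{t-1}+B_t$. By induction, the row and column sums of $tv_t$ are $r(s_t)$, so $t\hat v_t=P(s_t)$. Consequently,

$$h_1^2=\tilde g^{(t)}_{v,1}=P(0),\qquad h_t^2=P(s_{t-1})+B_t\quad(t\ge2),$$

$$\tilde g^{(t)}_{v,j}=P(s_j)-P(s_{j-1})\quad(2\le j<t).$$

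Thus (b) holds with equality. Condition (a) holds because $P$ increases and, by convexity of each $r_k$, the matrices $B_t$ are non-decreasing for $t\ge2$. Each coordinate moves against its sign by $|g_t|/h_t\le1$, so the iterates stay in the cube.

Condition (5) is immediate for $j=t$. It also holds for $j=1$, since $|g_1|$ has rank one and is unchanged by compression. For $2\le j<t$, we have $\tilde g^{(t)}_{m,j}=\mathcal C(g_j)$, and

$$\frac{\mathcal C(g_j)_{kl}^2}{\tilde g^{(t)}_{v,j,kl}}=\frac{B_{j,kk}B_{j,ll}}{\bigl(\sum_n\sqrt{B_{j,nn}}\bigr)^2\bigl(P_{kl}(s_j)-P_{kl}(s_{j-1})\bigr)}=Q_{kl}(s_j)+o(1)$$

uniformly in $j$ as $T\to\infty$. So (5) holds for large $T$.

**Regret.** Here $\|h_T\|_2^2=G^2=\sigma(1)$, which gives $\|h_T\|_1\le15.3$. Since $2f_t(w_t)=2\langle g_t,w_t\rangle=\Delta_t+A_t$, summation by parts and (a) give

$$2R(T)\ge\sum_tA_t-\langle h_T,w_{T+1}^2\rangle\ge\sum_{t\ge2}A_t-15.3 .$$

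As $T\to\infty$,

$$\sum_{t\ge2}A_t\ \longrightarrow\ \int_0^1\sum_k\frac{r'_k}{\sqrt{P_{kk}}}\,ds=\lambda(1+2L)\int_0^1\sqrt\sigma\,ds\ge8(1+2L),$$

where the last step uses $\sigma\ge e^{\lambda s}$. Therefore $R(T)\ge16\zeta_1-20$ for large $T$.

The right side of (3) is $18\|h_T\|_1+3\zeta_1G\le276+15.3\,\zeta_1$, which is smaller when $\zeta_1\ge500$. The same estimate holds without the square, since $\bigl(\sum_i\|g_{1:T,i}\|_2\bigr)^{1/2}\le\sqrt{3G}<5.1$. ∎

## References

Alacaoglu, A.; Malitsky, Y.; Mertikopoulos, P.; and Cevher, V. 2020. A New Regret Analysis for Adam-Type Algorithms. In *ICML*. arXiv:2003.09729.

Auer, P.; Cesa-Bianchi, N.; and Gentile, C. 2002. Adaptive and Self-Confident On-Line Learning Algorithms. *Journal of Computer and System Sciences*, 64(1): 48–75.

Beck, A.; and Teboulle, M. 2003. Mirror Descent and Nonlinear Projected Subgradient Methods for Convex Optimization. *Operations Research Letters*, 31(3): 167–175.

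Duchi, J.; Hazan, E.; and Singer, Y. 2011. Adaptive Subgradient Methods for Online Learning and Stochastic Optimization. *Journal of Machine Learning Research*, 12: 2121–2159.

Kingma, D. P.; and Ba, J. 2014. Adam: A Method for Stochastic Optimization. arXiv:1412.6980.

Park, K.; and Lee, S. 2025. SMMF: Square-Matricized Momentum Factorization for Memory-Efficient Optimization. In *AAAI*. Extended version: arXiv:2412.08894.

Phuong, T. T.; and Phong, L. T. 2019. On the Convergence Proof of AMSGrad and a New Version. *IEEE Access*, 7. arXiv:1904.03590.

Reddi, S. J.; Kale, S.; and Kumar, S. 2018. On the Convergence of Adam and Beyond. In *ICLR*. Revised version: arXiv:1904.09237.

Shazeer, N.; and Stern, M. 2018. Adafactor: Adaptive Learning Rates with Sublinear Memory Cost. In *ICML*. arXiv:1804.04235.

Zinkevich, M. 2003. Online Convex Programming and Generalized Infinitesimal Gradient Ascent. In *ICML*.
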